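# Nonisolated solutions and the limits of convergence of a Jacobian smoothing algorithm for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of the Jacobian smoothing algorithm of Sánchez, Pérez and Martínez converge if they accumulate at an isolated solution. We study how far isolation can be relaxed. Let $n\ge2$, and let $S$ be any nonempty compact convex subset of the open positive orthant of $\mathbb R^n$. We construct a complementarity problem with solution set $S$ whose map is the gradient of a $C^\infty$ convex function. On this problem, for all admissible parameters and every starting point outside $S$ and close enough to it, the iterates accumulate at every boundary point of $S$. The map can be chosen in any non-quasianalytic Denjoy–Carleman class with a strongly log-convex weight. In the quasianalytic classes, and for semialgebraic maps, every run with an accumulation point converges. Accumulation at a nondegenerate solution with a Lipschitz error bound also implies convergence. For $C^1$ maps, no Hölder exponent below one suffices.

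**Keywords:** Nonlinear complementarity problems, Jacobian smoothing method, nonisolated solutions, counterexample, quasianalytic classes, error bounds.

**MSC2020:** 49M15, 90C33, 26E10.

## 1. Introduction

Given a continuously differentiable map $F\colon\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem (NCP) asks for a point $x$ with $x\ge0$, $F(x)\ge0$ and $x^TF(x)=0$. When $F=\nabla f$ with $f$ convex, the problem is monotone, and its solutions are the minimizers of $f$ on the nonnegative orthant.

Fix $\lambda\in(0,4)$ and, for $\mu\ge0$, let
$$\varphi_\mu(a,b)=\sqrt{(a-b)^2+\lambda ab+(4-\lambda)\mu}-a-b,$$
$$\Phi_\mu(x)=\big(\varphi_\mu(x_i,F_i(x))\big)_{i=1}^n,\qquad \Psi_\mu(x)=\tfrac12\|\Phi_\mu(x)\|^2 .$$
We omit the subscript when $\mu=0$. Then $\varphi$ is the complementarity function of Kanzow and Kleinmichel [8], and the NCP is equivalent to $\Phi(x)=0$.

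Jacobian smoothing methods, which go back to Chen, Qi and Sun [5], take their directions from the equation $\Phi_\mu'(x)d=-\Phi(x)$. Kanzow and Pieper [9] added a gradient safeguard and obtained an algorithm for arbitrary NCPs with $\lambda=2$. Sánchez, Pérez and Martínez [12] extended it to all $\lambda\in(0,4)$. They prove that accumulation points are stationary for $\Psi$. They also prove that the whole sequence converges if one accumulation point is an *isolated* solution [12, Theorem 6.1].

A monotone problem has a convex solution set, so the latter theorem applies to it only when the solution is unique. One might expect this restriction to be unnecessary, since the Newton-type method with projection steps of Solodov and Svaiter [14] converges on solvable monotone problems without it. We prove the following results for the algorithm of [12].

1. **Convexity and smoothness cannot replace isolation** (Theorem 5.3). For $n\ge2$, every nonempty compact convex set $S$ in the open orthant is the solution set of a $C^\infty$ convex problem on which every infinite run accumulates on the whole boundary $\partial S$. One problem serves for all admissible parameters, and all runs that start near $S$ but outside it are infinite. No larger set of solutions can occur as an accumulation set, because the algorithm stops on entering $S$.

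2. **Quasianalyticity is the exact smoothness threshold** (Corollary 5.4). For $n\ge2$, isolation can be dropped for all maps of a Denjoy–Carleman class (Definition 3.1) if and only if the class is quasianalytic.

3. **One is the exact error bound exponent for $C^1$ maps** (Theorems 4.3 and 6.1). At a nondegenerate solution, a Lipschitz error bound can replace isolation. For $n\ge2$, each choice of parameters and each Hölder exponent below one, some convex problem with that error bound has a nonconvergent run.

The closest earlier results concern other methods. Absil, Mahony and Andrews [1] prove convergence of descent methods on analytic functions, and they exhibit a nonconvex $C^\infty$ function with a spiralling gradient curve. Bolte and Pauwels [3] interpolate nested convex sets to build planar convex functions of any finite order of smoothness on which the Newton flow, or steepest descent with exact line search, does not converge. Tao [15] obtains a circle of accumulation points for a variable-smoothing splitting method. Our main construction also uses nested convex sets. It controls all nearby starting points at once, in every dimension $n\ge2$, and it reaches the optimal smoothness.

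Our positive results use the Kurdyka–Łojasiewicz argument [1], [2], [10]. That argument does not apply directly, because the algorithm alternates between merit functions and need not decrease $\Psi$. We supply a Lyapunov function, which also shows that the Newton steps always have finite total length.

Section 2 recalls the algorithm, and Section 3 collects preliminary material. Section 4 proves the convergence theorem. Section 5 contains the main construction, and Section 6 treats error bounds. Section 7 closes with some remarks.

## 2. The Jacobian smoothing algorithm

Put $\kappa=\sqrt{n(4-\lambda)}$, the constant of [12, Proposition 2.2].

**Algorithm 1** ([12]).

**S0.** Choose $x^0\in\mathbb R^n$ and parameters $\lambda\in(0,4)$; $\theta,\alpha,\eta,\rho\in(0,1)$; $\sigma\in(0,\frac{1-\alpha}2)$; $p>2$. Set $\beta_0=\|\Phi(x^0)\|$, $\mu_0=(\alpha\beta_0/2\kappa)^2$ and $k=0$.

**S1.** If $\nabla\Psi(x^k)=0$, stop.

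**S2.** Solve $\Phi_{\mu_k}'(x^k)d^k=-\Phi(x^k)$. If a solution is found and
$$\rho\|d^k\|^p\le\|\Phi(x^k)\|^2,\tag{1}$$
keep it (*Newton step*). Otherwise take $d^k=-\nabla\Psi(x^k)$ (*gradient step*).

**S3.** Set $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest of $1,\theta,\theta^2,\dots$ such that
$$\Psi_{\mu_k}(x^{k+1})\le\Psi_{\mu_k}(x^k)-2\sigma t_k\Psi(x^k)\quad\text{(Newton step)},\tag{2}$$
$$\Psi(x^{k+1})\le\Psi(x^k)-\sigma t_k\|\nabla\Psi(x^k)\|^2\quad\text{(gradient step)}.\tag{3}$$
If $\Phi(x^{k+1})=0$, stop.

**S4.** If $\|\Phi(x^{k+1})\|\le\max\{\eta\beta_k,\ \alpha^{-1}\|\Phi(x^{k+1})-\Phi_{\mu_k}(x^{k+1})\|\}$, set $\beta_{k+1}=\|\Phi(x^{k+1})\|$ and choose
$$0<\mu_{k+1}\le\min\{(\alpha\beta_{k+1}/2\kappa)^2,\ \mu_k/4\}.$$
Otherwise set $\beta_{k+1}=\beta_k$. In that case keep $\mu_{k+1}=\mu_k$ after a Newton step, and after a gradient step choose
$$0<\mu_{k+1}\le\min\Big\{\Big(\frac{\alpha\|\Phi(x^{k+1})\|}{2\kappa}\Big)^2,\ \Big(\frac{\|\Phi(x^k)\|-\|\Phi(x^{k+1})\|}{2\kappa}\Big)^2,\ \frac{\mu_k}4\Big\}.$$

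**S5.** Increase $k$ by one and go to **S1**.

The stopping tolerance is zero, as is usual in convergence analysis. In the first case of **S4**, [12] imposes one further upper bound $\bar\mu$ on $\mu_{k+1}$. We regard it as in force, but never need its form. A *run* is a sequence generated with any admissible choice of the $\mu_k$.

We use the following known facts.

**Proposition 2.1.**

*a)* ([12, Proposition 2.2]) *For all $x$ and all $\mu,\mu'\ge0$, we have $\|\Phi_\mu(x)-\Phi_{\mu'}(x)\|\le\kappa|\sqrt\mu-\sqrt{\mu'}|$.*

*b)* ([8]) *The function $\Psi$ is continuously differentiable. If $F$ is monotone, all stationary points of $\Psi$ solve the NCP.*

*c)* ([12, Proposition 4.2 and Theorem 5.11]) *The line searches terminate, and all accumulation points of an infinite run are stationary for $\Psi$.*

## 3. Preliminaries

We write $\mathbb B$ for the closed unit ball and $\mathbb R^n_{++}$ for the open positive orthant. A solution $x^*$ is *nondegenerate* if $x_i^*+F_i(x^*)>0$ for all $i$. The letter $K$ denotes a positive constant whose value may change.

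**Definition 3.1.** A *weight* is a sequence $M=(M_k)_{k\ge0}$ such that $1=M_0\le M_1$ and $(M_k/k!)$ is log-convex. The *Denjoy–Carleman class* $C^M$ consists of the $C^\infty$ maps $F$ that satisfy, on each compact set and for some $K$, the bounds $\|\partial^mF\|\le K^{|m|+1}M_{|m|}$ for all multi-indices $m$. The class is *quasianalytic* if $\sum_kM_k/M_{k+1}=\infty$.

The weight $M_k=k!$ gives the real analytic maps. The Gevrey classes, with $M_k=(k!)^s$ and $s>1$, are not quasianalytic. The next lemma is classical; see [7, Section 1.3].

**Lemma 3.2.** *Suppose that $C^M$ is not quasianalytic. For every $\varepsilon>0$ there are a constant $K$ and an even $C^\infty$ probability density $\psi$, supported in $\varepsilon\mathbb B$, with $\|\partial^m\psi\|_{L^1}\le KM_{|m|}$ for all $m$.*

*Proof.* Choose $a_i>0$ with $\sum_{i\ge1} a_i\le\varepsilon/\sqrt n$ and $a_i=M_{i-1}/M_i$ for all large $i$. Consider the infinite convolution of the uniform distributions on $[-a_i,a_i]$. Differentiating each of its first $k$ factors once shows that its $k$th derivative has total mass at most $(a_1\cdots a_k)^{-1}\le KM_k$. It therefore has a smooth density. Take the tensor product of $n$ copies and use $M_iM_j\le M_{i+j}$. ∎

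**Definition 3.3.** The residual $\|\Phi\|$ has the *Kurdyka–Łojasiewicz (KL) property* at $x^*$ if the following holds. There are a neighborhood $U$ of $x^*$, a number $\varepsilon>0$ and a continuous concave function $\zeta$ on $[0,\varepsilon)$, with $\zeta(0)=0$ and with a positive continuous derivative on $(0,\varepsilon)$, such that
$$\zeta'\big(\|\Phi(x)\|-\|\Phi(x^*)\|\big)\,\|\nabla\Psi(x)\|\ge\|\Phi(x)\|\tag{4}$$
whenever $x\in U$ and $0<\|\Phi(x)\|-\|\Phi(x^*)\|<\varepsilon$.

This is the usual definition, since $\nabla\|\Phi\|=\nabla\Psi/\|\Phi\|$ where $\Phi\ne0$.

**Proposition 3.4.** *The residual has the KL property at $x^*$ in each of these cases.*

*a) The restriction of $F$ to a box centered at $x^*$ is definable in an o-minimal expansion of the real field. This includes semialgebraic $F$.*

*b) $F$ belongs to a quasianalytic class $C^M$.*

*c) $x^*$ is a nondegenerate solution, and $\operatorname{dist}(x,S)\le L\|\Phi(x)\|$ near $x^*$ for some $L>0$, where $S$ is the solution set.*

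*Proof.* Every proper lower semicontinuous definable function has the KL property; see [10] and [2, Section 4]. Since $\varphi$ is semialgebraic, this gives a).

By [11], the restrictions to compact boxes of the functions of a quasianalytic class $C^M$ generate an o-minimal structure. Hence b) follows from a).

In case c), $\Phi$ is $C^1$ near $x^*$. Let $\bar x$ be a solution nearest to $x$. As $x\to x^*$ we have $\Phi'(x)(x-\bar x)=\Phi(x)+o(\|x-\bar x\|)$. Thus, near $x^*$,
$$\tfrac12\|\Phi(x)\|^2\le\nabla\Psi(x)^T(x-\bar x)\le L\|\nabla\Psi(x)\|\,\|\Phi(x)\|,$$
and (4) holds with $\zeta(s)=2Ls$. ∎

Finally, we expand $\Psi$ near zeros of $F$ in $\mathbb R^n_{++}$. Put $c=2-\lambda/2$. For $|b|<a$,
$$\varphi(a,b)=-cb\cdot\frac{2a}{\sqrt{(a-b)^2+\lambda ab}+a+b}.$$
The fraction is smooth on $\{|b|<a\}\times\{0\le\lambda\le4\}$ and equals $1$ at $b=0$. So there is a smooth function $\xi$ on that set with
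$$\tfrac12\varphi(a,b)^2=c^2\big(\tfrac12b^2+b^3\xi(a,b,\lambda)\big).\tag{5}$$
Consequently, uniformly for $x$ in a compact subset of $\mathbb R^n_{++}$ and as $F=F(x)\to0$,
$$\|\Phi\|=(c+o(1))\|F\|,\qquad\nabla\Psi=v+F'(x)^Tw,\qquad v=O(\|F\|^3),\quad w=c^2F+O(\|F\|^2).\tag{6}$$
The vectors $v$ and $w$ depend on $x$ and $F(x)$, but not on $F'(x)$.

## 4. Convergence without isolation

For a given run, and for the indices $k$ at which $x^k$ is not a solution, define
$$R_k=\|\Phi(x^k)\|,\qquad s_k=\kappa\sqrt{\mu_k},\qquad V_k=\|\Phi_{\mu_k}(x^k)\|+3s_k .$$
Let $\Lambda=1+2\alpha/\eta$. The first lemma shows that $V_k$ decreases under both kinds of steps.

**Lemma 4.1.** *The following statements hold.*

*a) $s_k\le\frac\alpha{2\eta}R_k$ and $R_k+2s_k\le V_k\le R_k+4s_k\le\Lambda R_k$.*

*b) At a gradient step, $s_{k+1}\le s_k/2$ and $V_k-V_{k+1}\ge R_k-R_{k+1}>0$.*

*c) At a Newton step, $V_k-V_{k+1}\ge\sigma t_kV_k/\Lambda^2$.*

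*Proof.* Induction on **S4** gives $s_k\le\alpha\beta_k/2$ and $R_k\ge\eta\beta_k$. With Proposition 2.1 a), this proves a).

After a gradient step, both cases of **S4** give $s_{k+1}\le s_k/2$. By a),
$$V_k-V_{k+1}\ge R_k+2s_k-R_{k+1}-4s_{k+1}\ge R_k-R_{k+1},$$
which is positive by (3).

At a Newton step, Proposition 2.1 a) and $s_{k+1}\le s_k$ give $V_{k+1}\le\|\Phi_{\mu_k}(x^{k+1})\|+3s_k$. By (2),
$$V_k-V_{k+1}\ge\frac{2\sigma t_kR_k^2}{\|\Phi_{\mu_k}(x^k)\|+\|\Phi_{\mu_k}(x^{k+1})\|}\ge\frac{\sigma t_kR_k^2}{V_k}\ge\frac{\sigma t_kV_k}{\Lambda^2}.\qquad∎$$

The next bound needs no assumption beyond $F\in C^1$.

**Proposition 4.2.** *The Newton steps of an infinite run have total length at most*
$$\frac{p\Lambda^2}{2\sigma\rho^{1/p}}\,(\Lambda R_0)^{2/p}.$$

*Proof.* At a Newton step, (1) gives $\|d^k\|\le\rho^{-1/p}V_k^{2/p}$. By Lemma 4.1 c) and the concavity of $s\mapsto s^{2/p}$,
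$$t_k\|d^k\|\le\frac{\Lambda^2}{\sigma\rho^{1/p}}V_k^{2/p-1}(V_k-V_{k+1})\le\frac{p\Lambda^2}{2\sigma\rho^{1/p}}\big(V_k^{2/p}-V_{k+1}^{2/p}\big).$$
The sequence $V_k$ decreases at all steps and $V_0\le\Lambda R_0$, so summation gives the result. ∎

We can now prove the convergence theorem. The accumulation point need not be isolated, and it need not be a solution.

**Theorem 4.3.** *Let $x^*$ be an accumulation point of an infinite run of Algorithm 1. If the residual has the KL property at $x^*$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to x^*$. In particular, this holds in the three cases of Proposition 3.4.*

*Proof.* By Proposition 4.2 we may assume that there are infinitely many gradient steps. Then $s_k\to0$, and $V_k$ decreases strictly to $R_*=\|\Phi(x^*)\|$. Put $u_k=V_k-R_*>0$ and $\ell_k=\|x^{k+1}-x^k\|$. At a gradient step, (3) and Lemma 4.1 b) give
$$\sigma\ell_k\|\nabla\Psi(x^k)\|\le\tfrac12(R_k^2-R_{k+1}^2)\le R_k(u_k-u_{k+1}).\tag{7}$$

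Consider first the gradient steps with $R_k-R_*<s_k$. For these, $u_k<5s_k$. Since $\ell_k\le\|\nabla\Psi(x^k)\|$, inequality (7) gives $\sigma\ell_k^2\le5V_0s_k$. The number $s_k$ never increases and is at least halved at each gradient step, so these steps have finite total length. Let $T_k$ be the total length, from index $k$ on, of these steps and of the Newton steps. Then $T_k\to0$.

At the remaining gradient steps, $u_k/5\le R_k-R_*\le u_k$. If $k$ is large and $x^k\in U$, then (4), (7) and the concavity of $\zeta$ give
$$\sigma\ell_k\le\zeta'(u_k/5)(u_k-u_{k+1})\le5\big(\zeta(u_k/5)-\zeta(u_{k+1}/5)\big).$$
Hence, for large $l$, as long as $x^l,\dots,x^m\in U$,
$$\sum_{k=l}^m\ell_k\le T_l+\frac5\sigma\zeta(u_l/5).\tag{8}$$
Choose $l$ so that $\|x^l-x^*\|$ plus the right side of (8) is less than the radius of a ball about $x^*$ contained in $U$. By induction, all later iterates lie in $U$, and (8) holds for every $m$. The run thus has finite length, and its limit is $x^*$. ∎

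## 5. Nonconvergence on smooth convex problems

By Proposition 4.2, nonconvergence can only come from gradient steps. We surround $S$ by a sequence of thin shells. On each shell the Newton direction is rejected and $\nabla\Psi$ is almost tangential. A run can then cross a shell only if it visits a small window, whose position we prescribe.

The first lemma describes the steps taken near zeros of $F$.

**Lemma 5.1.** *Let $Q\subset\mathbb R^n_{++}$ be compact. There are $\varepsilon,K>0$, depending only on $Q$ and the parameters, with the following property. If a step is taken from $x^k\in Q$, where $\|F(x^k)\|\le\varepsilon$ and $\|F'(x^k)\|\le1$, then*

*a) $\|x^{k+1}-x^k\|\le K\|F(x^k)\|^{2/p}$;*

*b) if it is a Newton step, $\|F(x^k)\|^{2-2/p}\le K\|\nabla\Psi(x^k)\|$.*

*Proof.* By (6), $R_k$ is comparable to $\|F(x^k)\|$, and $\|\nabla\Psi(x^k)\|=O(R_k)$. Part a) follows from this and (1).

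By Lemma 4.1 a), $\mu_k=O(R_k^2)$. For $a>0$, the function $\varphi_\mu(a,b)$ is smooth in $(a,b,\mu)$ near $b=\mu=0$. Hence $\Phi_{\mu_k}'(x^k)=\Phi'(x^k)+O(R_k^2)$. At a Newton step,
$$R_k^2=-\Phi(x^k)^T\Phi_{\mu_k}'(x^k)d^k\le\big(\|\nabla\Psi(x^k)\|+O(R_k^3)\big)\rho^{-1/p}R_k^{2/p}.$$
For small $\varepsilon$, the term $O(R_k^3)$ can be absorbed on the left. This proves b). ∎

For a compact convex set $C$ and $r>0$, write $D=\operatorname{dist}(\cdot,C)$ and define the *shell*
$$A=\{x:2r\le D(x)\le3r\}.$$
Let $W$ be an open set. A $C^1$ function $\Theta$ has *drift less than $\varepsilon$ on $(A,W)$* if
$$\Big(\max_A\Theta-\min_A\Theta\Big)\,|\nabla D(x)^T\nabla\Theta(x)|<\varepsilon\|\nabla\Theta(x)\|^2\qquad\text{for all }x\in A\setminus W.\tag{9}$$
This condition is unchanged if $\Theta$ is multiplied by a positive number. By compactness, it survives small perturbations of $\Theta$ in $C^1(A)$.

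The next lemma produces a convex function whose squared gradient norm has arbitrarily small drift.

**Lemma 5.2.** *Let $n\ge2$, let $C^M$ be non-quasianalytic, let $S$ be compact and convex, and let $z\in\partial S$ and $r,\varepsilon>0$. Denote by $W$ the open ball of radius $5r$ about $z$. There are a compact convex set $C$, with $S+\frac r2\mathbb B\subset C\subset S+r\mathbb B$, and a $C^\infty$ convex function $f\ge0$ such that*

*a) $f=0$ on $S+\frac r4\mathbb B$, and $f>0$ outside $C$;*

*b) for some $L$, we have $\|\partial^m\nabla f\|\le LM_{|m|}$ on $\mathbb R^n$ for all $m$;*

*c) $\|\nabla f\|>\frac34$ on $A$, and $\frac12\|\nabla f\|^2$ has drift less than $\varepsilon$ on $(A,W)$.*

*Proof.* Convex bodies whose support function is $C^\infty$ away from the origin are dense in the Hausdorff metric [13, Section 3.4]. Let $C$ be such a body within distance $r/4$ of $S+\frac34r\mathbb B$, and let $h$ be its support function.

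For $x\notin C$, the function $\nu\mapsto\nu^Tx-h(\nu)$ on the unit sphere has maximum value $D(x)$. Its only maximizer is $\nu_0(x)=\nabla D(x)$, and
$$x=\nabla h(\nu_0(x))+D(x)\nu_0(x).\tag{10}$$
The maximizer is nondegenerate, because the Hessian on the sphere is the restriction of $-\nabla^2h(\nu_0)-D(x)I$ to $\nu_0^\perp$. Hence $\nu_0$ is smooth. It is a submersion onto the sphere, since $\nu\mapsto\nabla h(\nu)+D(x)\nu$ is a smooth right inverse through $x$. It is also constant along the normal rays of $C$.

The ray from $z$ along an outer normal of $S$ meets $\partial C$ within distance $r$ of $z$. The meeting point is $\nabla h(\bar\nu)$ for some unit vector $\bar\nu$. By (10), $\bar\nu$ has an open neighborhood $O$ in the sphere such that
$$x\in A,\ \nu_0(x)\in O\quad\Longrightarrow\quad x\in W.$$
Choose a smooth function $a$ on the sphere whose critical points all lie in $O$. For this, take a coordinate function and move its two critical points into $O$ by a diffeomorphism, which is possible since $n\ge2$. Then $b=a\circ\nu_0$ satisfies
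$$\nabla D^T\nabla b=0\ \text{ on }A,\qquad\nabla b\ne0\ \text{ on }A\setminus W.\tag{11}$$

For small $\delta>0$, define
$$g_\delta(x)=\max\Big\{0,\ \max_{\|\nu\|=1}(1+\delta a(\nu))\big(\nu^Tx-h(\nu)\big)\Big\}.$$
This is a maximum of affine functions with bounded slopes, so it is convex and Lipschitz. It vanishes exactly on $C$.

By nondegeneracy, compactness and the implicit function theorem, the inner maximizer $\nu_\delta(x)$ is unique and smooth in $(x,\delta)$ for $x$ near $A$ and $\delta$ near $0$. There $\nabla g_\delta=(1+\delta a(\nu_\delta))\nu_\delta$, and so
$$\tfrac12\|\nabla g_\delta\|^2=\tfrac12+\delta b+O(\delta^2)\qquad\text{in }C^1(A).$$
For this function, (11) shows that the left side of (9) is $O(\delta^3)$, while the right side is at least a positive multiple of $\delta^2$. Fix $\delta$ so small that c) holds for $g_\delta$.

Finally, let $f=g_\delta*\psi$, with $\psi$ from Lemma 3.2 supported in $\frac r4\mathbb B$. Then $f$ is smooth and convex, and it vanishes on $S+\frac r4\mathbb B$. Jensen's inequality gives $f\ge g_\delta$, which completes a). Part b) follows from $\partial^m\nabla f=\nabla g_\delta*\partial^m\psi$. As the support of $\psi$ shrinks, $\nabla f\to\nabla g_\delta$ in $C^1(A)$, so c) holds when that support is small enough. ∎

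Adding these functions with rapidly decreasing coefficients gives our main result.

**Theorem 5.3.** *Let $n\ge2$, let $S\subset\mathbb R^n_{++}$ be nonempty, compact and convex, and let $C^M$ be non-quasianalytic. There is a $C^\infty$ convex function $f$ on $\mathbb R^n$ such that $F=\nabla f$ belongs to $C^M$ and the NCP has solution set $S$. For every choice of the parameters of Algorithm 1, this problem has the following properties.*

*a) Every run either stops at a solution or is an infinite bounded sequence whose set of accumulation points is exactly $\partial S$.*

*b) There is a neighborhood of $S$, depending on the parameters, such that every run starting in it and outside $S$ is infinite.*

*Proof.* **Construction.** Choose $r_0>0$ with $Q=S+r_0\mathbb B\subset\mathbb R^n_{++}$, and put $r_j=20^{-j}r_0$. Let $(z_j)$ be a sequence in $\partial S$ that accumulates at every point of $\partial S$. For $j\ge1$, apply Lemma 5.2 with $z_j$, $r_j$ and $\varepsilon=r_j/j$. Denote the resulting objects by $C_j,D_j,A_j,W_j,f_j,L_j$. Enlarge $L_j$ so that it also bounds $1$, $\|\nabla f_j\|$ and $\|\nabla^2f_j\|$.

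Let $G$ be a map close to $\nabla f_j$ in $C^1(A_j)$, and let $\epsilon>0$ be small. By (5), the merit function of $\epsilon G$ on $A_j$, divided by $c^2\epsilon^2$, equals
$$\tfrac12\|G(x)\|^2+\epsilon\sum_iG_i(x)^3\,\xi(x_i,\epsilon G_i(x),\lambda).$$
Hence there is $\tau_j\in(0,\frac14)$, independent of $\lambda$, such that this merit function has drift less than $r_j/j$ on $(A_j,W_j)$ whenever $\epsilon\le\tau_j$ and $\|G-\nabla f_j\|_{C^1(A_j)}\le\tau_j$. Here the $C^1$ norm is the larger of the sup norms of the map and of its derivative.

Choose $\epsilon_j>0$ successively so that
$$\epsilon_j\le\tau_j,\qquad\epsilon_j\le(2L_j)^{-j},\qquad\epsilon_jL_j\le2^{-j}\epsilon_i\tau_i\quad(1\le i<j).\tag{12}$$
Let $f_0=\frac12\operatorname{dist}(\cdot,Q)^2*\psi$, with $\psi$ from Lemma 3.2 supported in $\frac{r_0}4\mathbb B$. Then $\nabla f_0(x)=x-(P*\psi)(x)$, where $P$ is the projection onto $Q$. Define
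$$f=f_0+\sum_{j\ge1}\epsilon_jf_j .$$

**Properties of the problem.** Since $\sum\epsilon_jL_j\le1$, the series converges locally uniformly with all derivatives, and $F\in C^M$. The function $f$ is convex and nonnegative, and it vanishes exactly on $S$. So $S$ is the solution set. Each term vanishes near $S$, so all derivatives of $F$ vanish on $S$. Therefore, near $S$,
$$\|F(x)\|=O(\operatorname{dist}(x,S)^q)\qquad\text{for every }q>0.\tag{13}$$
Moreover, $F(x)-x$ is bounded, $\varphi$ is Lipschitz, and $|\varphi(a,a)|\ge(2-\sqrt\lambda)|a|$. Thus $\Psi$ has compact level sets.

We have $A_j\subset S+4r_j\mathbb B$ and $4r_j<r_{j-1}/4$. Hence $f_0,\dots,f_{j-1}$ vanish near $A_j$, and (12) gives $\|F/\epsilon_j-\nabla f_j\|_{C^1(A_j)}\le\tau_j$. Consequently, for every $\lambda$,
$$\Psi\text{ has drift less than }r_j/j\text{ on }(A_j,W_j).\tag{14}$$

**Properties of the steps.** Now fix the parameters. By (13) and Lemma 5.1 a), $S$ has a neighborhood $N$ such that
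$$\|x^{k+1}-x^k\|\le\tfrac1{16}\operatorname{dist}(x^k,S)\qquad\text{whenever }x^k\in N.\tag{15}$$
On $A_j$ we have $\|F\|\ge\epsilon_j/2$ and $\|F\|,\|F'\|\le2L_j\epsilon_j$. By (6), $\|\nabla\Psi\|\le KL_j^2\epsilon_j^2$ there for large $j$. By Lemma 5.1 b) and (12), a Newton step from $A_j$ would require
$$1\le KL_j^2\epsilon_j^{2/p}\le K(2L_j)^{2-2j/p},$$
with $K$ independent of $j$. The right side tends to zero. So for large $j$, all steps from $A_j$ are gradient steps.

**Proof of b).** By compactness, a sufficiently low level set of $\Psi$ lies in $N$. Lemma 4.1 gives $R_k\le\Lambda R_0$. Thus a run starting close enough to $S$ stays in $N$. If it starts outside $S$, then by (15) it never enters $S$. By Proposition 2.1 b), it never stops.

**Proof of a).** A finite run ends at a solution, by Proposition 2.1 b). An infinite run is bounded, because $R_k\le\Lambda R_0$. By Proposition 2.1, its accumulation points lie in $S$, so $\operatorname{dist}(x^k,S)\to0$. No iterate lies in $S$, so the accumulation points lie in $\partial S$.

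Suppose that some $z\in\partial S$ is not an accumulation point. Then there are an open ball $W$ about $z$ and an index $k_0$ such that $x^k\in N\setminus W$ for all $k\ge k_0$. Infinitely many $j$ satisfy $W_j\subset W$. Take one so large that $j>2/\sigma$, that $\operatorname{dist}(x^{k_0},S)>4r_j$, and that all steps from $A_j$ are gradient steps.

We have $D_j\le\operatorname{dist}(\cdot,S)\le D_j+r_j$. Hence $D_j(x^{k_0})>3r_j$ and $D_j(x^k)\to0$. Also, by (15),
$$|D_j(x^{k+1})-D_j(x^k)|\le\tfrac1{16}\big(D_j(x^k)+r_j\big)\qquad(k\ge k_0).$$
Let $l-1$ be the last index at which $D_j>3r_j$, and let $m+1$ be the first later index at which $D_j<2r_j$. The last inequality gives
$$D_j(x^l)\ge\tfrac{11}4r_j,\qquad D_j(x^m)\le\tfrac94r_j .$$
So $m>l$, and $x^l,\dots,x^m\in A_j\setminus W_j$.

Put $\Omega=\max_{A_j}\Psi-\min_{A_j}\Psi$, which is positive by (3). Using in turn the convexity of $D_j$, then (14), then (3), we obtain
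$$\begin{aligned}
\frac{r_j}2\,\Omega&\le\Omega\sum_{k=l}^{m-1}\big(D_j(x^k)-D_j(x^{k+1})\big)\le\Omega\sum_{k=l}^{m-1}t_k\nabla D_j(x^k)^T\nabla\Psi(x^k)\\
&\le\frac{r_j}j\sum_{k=l}^{m-1}t_k\|\nabla\Psi(x^k)\|^2\le\frac{r_j}{j\sigma}\big(\Psi(x^l)-\Psi(x^m)\big)\le\frac{r_j}{j\sigma}\,\Omega .
\end{aligned}$$
This contradicts $j>2/\sigma$. ∎

All solutions in Theorem 5.3 are nondegenerate. If $S$ has empty interior, every solution is an accumulation point of every infinite run. If $S$ has more than one point, no infinite run converges. Thus, among compact convex subsets of $\mathbb R^n_{++}$, only singletons force convergence, and these are the sets covered by [12, Theorem 6.1].

**Corollary 5.4.** *Fix $n\ge2$, a weight $M$ and the parameters of Algorithm 1. The following statements are equivalent.*

*a) $C^M$ is quasianalytic.*

*b) For every $F\in C^M$, every infinite run with an accumulation point converges.*

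*c) For every $F\in C^M$ that is the gradient of a convex function, every bounded infinite run converges.*

*Proof.* Theorem 4.3 shows that a) implies b), and b) clearly implies c). If a) fails, then Theorem 5.3, with $S$ a segment, shows that c) fails. ∎

## 6. Error bounds

By (13), the problems of Section 5 have no Hölder error bound. This leaves open whether a Hölder bound could replace the Lipschitz bound of Proposition 3.4 c) in Theorem 4.3. For $C^1$ maps it cannot. As in worst-case complexity examples such as those of [4], we prescribe the iterates first and then fit the function to them. The example therefore concerns one starting point and depends on the parameters.

**Theorem 6.1.** *Fix $n\ge2$ and the parameters of Algorithm 1. Let $g$ be a convex $C^1$ function on $[0,\infty)$ with $g(0)=g'(0)=0$ and $g>0$ on $(0,\infty)$. There are a convex $C^2$ function $f$ and a point $x^0$ such that, for $F=\nabla f$,*

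*a) the solution set is a ball $S\subset\mathbb R^n_{++}$, and $g(\operatorname{dist}(x,S))\le K\|\Phi(x)\|$ near $S$;*

*b) every run from $x^0$ is infinite, and its accumulation points form a great circle of $\partial S$.*

*Proof.* Let $S=z+\mathbb B$ with $z=(2,\dots,2)^T$. Write $r=\operatorname{dist}(x,S)$ and, outside $S$, $e=(x-z)/\|x-z\|$. The function $f_0(x)=\int_0^rg$ is convex and $C^2$. Outside $S$ its gradient is $F_0=g(r)e$, and its Hessian has the positive eigenvalues $g'(r)$ and $g(r)/(1+r)$. Note that $g(r)\le rg'(r)=o(r)$. Let $\widetilde\Psi$ be the merit function of $F_0$.

**The iterates.** Consider the spiral
$$x(\omega)=z+(1+\exp(-\omega))(\cos\omega,\sin\omega,0,\dots,0)^T,$$
on which $r=\exp(-\omega)$. Put $e^\perp=(-\sin\omega,\cos\omega,0,\dots,0)^T$. Starting from a large $\omega_0$, define
$$x^k=x(\omega_k),\quad r_k=\exp(-\omega_k),\quad E_k=g(r_k),\quad\ell_k=c^2E_k^2,\quad\omega_{k+1}=\omega_k+\ell_k .$$
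Then $\omega_k\to\infty$ and $\ell_k\to0$, so the accumulation points of $(x^k)$ form a great circle. The estimates below are uniform in $k$ as $\omega_0\to\infty$. First,
$$x^k-x^{k+1}=\ell_k\big(r_ke-(1+r_k)e^\perp\big)+O(\ell_k^2),\tag{16}$$
with $e$ and $e^\perp$ taken at $\omega_k$.

Along the spiral, $dF_0/d\omega=-rg'(r)e+g(r)e^\perp$. By (6),
$$\frac{d\widetilde\Psi}{d\omega}=-(c^2+o(1))\,g(r)\,rg'(r)\le-(c^2+o(1))\,g(r)^2 .$$
On $[\omega_k,\omega_{k+1}]$ we have $g(r)=E_k+O(\ell_k)=(1+o(1))E_k$. Hence, for large $\omega_0$,
$$\widetilde\Psi(x^k)-\widetilde\Psi(x^{k+1})\ge(1+o(1))\ell_k^2\ge\sigma\|x^k-x^{k+1}\|^2 .\tag{17}$$

**The Hessians.** Let $v_k,w_k$ be the vectors in (6) for $x^k$ and $F_0(x^k)$, and put $y_k=x^k-x^{k+1}-v_k$. By (6) and (16),
$$y_k=\ell_k\big(r_ke-(1+r_k)e^\perp+O(E_k)\big),\qquad w_k=c^2E_k\big(e+O(E_k)\big).$$
Since $E_k=o(r_k)$, it follows that $w_k^Ty_k=(c^2+o(1))E_k\ell_kr_k>0$. The matrix
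$$J_k=\frac{y_ky_k^T}{w_k^Ty_k}+E_k\Big(I-\frac{w_kw_k^T}{\|w_k\|^2}\Big)$$
is therefore symmetric and positive definite. It satisfies $J_kw_k=y_k$ and $\|J_k\|=O(E_k/r_k)=o(1)$.

**The function.** Let $H_k=\nabla^2f_0(x^k)$. Take a smooth function $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\tau_k>0$, set
$$q_k(x)=\tfrac12\,\chi\Big(\tau_k\ln\frac{\|x-x^k\|}{\tau_k}\Big)\,(x-x^k)^T(J_k-H_k)(x-x^k).$$
This smooth function is supported in $x^k+\tau_k\mathbb B$. The derivatives of order $i=1,2$ of its cutoff factor are $O(\tau_k\|x-x^k\|^{-i})$. So, as $\tau_k\to0$, the Hessian of $f_0+q_k$ on this ball approaches the segment $[H_k,J_k]$ uniformly, and $\nabla q_k\to0$.

Choose $\tau_k<r_k/2$ so small that the balls are disjoint and, on the $k$th ball, the following hold:

- the Hessian of $f_0+q_k$ is positive definite and within $r_k$ of $[H_k,J_k]$;
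- $\|\nabla q_k\|\le\frac12\|F_0\|$.

Let $f=f_0+\sum_kq_k$. The sum is locally finite outside $S$. The function $f$, its gradient and its Hessian tend to zero at $\partial S$. Hence $f$ is $C^2$ and convex. Its gradient $F$ vanishes on $S$ and satisfies $\|F\|\ge g(r)/2$. Together with (6), this proves a).

We have $F(x^k)=F_0(x^k)$ and $F'(x^k)=J_k$. Thus $\Psi(x^k)=\widetilde\Psi(x^k)$ and
$$\nabla\Psi(x^k)=v_k+J_kw_k=x^k-x^{k+1}.$$
This vector is nonzero and has norm $O(E_k^2)$. For large $\omega_0$, Lemma 5.1 b) therefore excludes a Newton step at $x^k$. By (17), the gradient step is accepted with $t_k=1$. By induction, every run from $x^0$ is the sequence $(x^k)$. ∎

The choice $g(r)=r^{1/q}$ gives the error bound $\operatorname{dist}(x,S)\le K\|\Phi(x)\|^q$ for any $q\in(0,1)$. Taking $g(r)=r/\ln(1/r)$ near zero shows that even a logarithmic loss in the Lipschitz bound allows nonconvergence.

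## 7. Final remarks

The restriction $n\ge2$ in the examples is necessary. Suppose that $n=1$ and that an infinite run accumulates at a solution. By Lemma 4.1, $R_k\to0$, so the steps taken from any bounded set tend to zero. If the run did not converge, its accumulation points would contain an interval of solutions. Some iterate would lie in that interval, and the run would stop.

The proof of Theorem 5.3 uses only four properties of the algorithm: the bound $R_k\le\Lambda R_0$, the stationarity of accumulation points, Lemma 5.1, and the rule (3). These also hold for the semismooth Newton methods with gradient safeguard of [6] and, with fixed $\lambda$, of [8]. For them, Lemma 5.1 is proved with $\mu_k=0$. The conclusions of Theorem 5.3 therefore hold for those methods on the same problems.

We have not settled whether a Lipschitz error bound suffices at degenerate solutions of monotone problems. We also do not know whether a Hölder error bound suffices when $F$ is monotone and $C^\infty$.

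## References

[1] Absil P.-A., Mahony R. and Andrews B., "Convergence of the iterates of descent methods for analytic cost functions", *SIAM J. Optim.*, 16 (2005), No. 2, 531–547.

[2] Attouch H., Bolte J., Redont P. and Soubeyran A., "Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality", *Math. Oper. Res.*, 35 (2010), No. 2, 438–457.

[3] Bolte J. and Pauwels E., "Curiosities and counterexamples in smooth convex optimization", *Math. Program.*, 195 (2022), 553–603.

[4] Cartis C., Gould N.I.M. and Toint Ph.L., "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems", *SIAM J. Optim.*, 20 (2010), No. 6, 2833–2852.

[5] Chen X., Qi L. and Sun D., "Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities", *Math. Comp.*, 67 (1998), No. 222, 519–540.

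[6] De Luca T., Facchinei F. and Kanzow C., "A semismooth equation approach to the solution of nonlinear complementarity problems", *Math. Program.*, 75 (1996), 407–439.

[7] Hörmander L., *The Analysis of Linear Partial Differential Operators I*, Springer, 2nd ed., Berlin, 1990.

[8] Kanzow C. and Kleinmichel H., "A new class of semismooth Newton-type methods for nonlinear complementarity problems", *Comput. Optim. Appl.*, 11 (1998), No. 3, 227–251.

[9] Kanzow C. and Pieper H., "Jacobian smoothing methods for nonlinear complementarity problems", *SIAM J. Optim.*, 9 (1999), No. 2, 342–373.

[10] Kurdyka K., "On gradients of functions definable in o-minimal structures", *Ann. Inst. Fourier*, 48 (1998), No. 3, 769–783.

[11] Rolin J.-P., Speissegger P. and Wilkie A.J., "Quasianalytic Denjoy–Carleman classes and o-minimality", *J. Amer. Math. Soc.*, 16 (2003), No. 4, 751–777.

[12] Sánchez W., Pérez R. and Martínez H.J., "A global Jacobian smoothing algorithm for nonlinear complementarity problems", *Rev. Integr. Temas Mat.*, 39 (2021), No. 2, 191–215.

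[13] Schneider R., *Convex Bodies: The Brunn–Minkowski Theory*, Cambridge University Press, 2nd ed., Cambridge, 2014.

[14] Solodov M.V. and Svaiter B.F., "A truly globally convergent Newton-type method for the monotone nonlinear complementarity problem", *SIAM J. Optim.*, 10 (2000), No. 2, 605–625.

[15] Tao M., "Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods", arXiv:2608.20859, 2026.
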